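# Volume entropy and the optimal decay rates of proper reference priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reference priors are often improper, and a common remedy is to modify their decay rates. We determine the smallest influence that such a modification can have on the posterior, in the worst case over the parameter. The setting is that of uniformly regular i.i.d. models, such as the multivariate normal model. The base prior is Jeffreys', or any improper prior whose log-ratio to Jeffreys' is uniformly continuous in the Fisher–Rao distance. With $k$ observations, the least worst-case expected total variation distance between the base posterior and the posterior of a proper prior is $(h+o(1))/\sqrt{2\pi k}$, where $h$ is the volume entropy of the base prior. For every $\alpha$-divergence with $\alpha\in[0,1]$, it is $(h^2+o(1))/(2k)$. These values follow from a sharp description of all proper priors whose influence vanishes uniformly. Under a confining moment constraint and a non-criticality condition, the asymptotically optimal prior is unique and does not depend on the divergence. Its ratio to the base prior decays exponentially in the Fisher–Rao distance. For the Jeffreys prior of the $p$-variate normal model we find $h^2=p(p+1)(2p+1)/12$ and give asymptotically optimal priors in closed form.

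## 1. Introduction

When no reliable prior knowledge is available, a Bayesian analysis is expected to let the data determine its conclusions. Reference prior theory gives this expectation a formal meaning [2, 3], and in regular models without nuisance parameters it selects the Jeffreys prior [6]. On a non-compact parameter space this prior usually has infinite mass. It then cannot be simulated, and it does not define a marginal likelihood for model comparison.

Van Biesbroeck [24] proposed to restore propriety through constraints. The resulting priors have the form $Jg^{1/\alpha}$, where $J$ is the Jeffreys prior, $g$ corrects its decay rates and $\alpha$ indexes a divergence. That work describes a trade-off between objectivity and suitability for inference, and examines it numerically through the sensitivity of the posterior. It leaves the choice of $g$ and $\alpha$ to the user. Two questions follow. How much objectivity must be lost when a prior is made proper? Which decay rate loses the least?

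Most work on approximating an improper prior averages the posterior discrepancy over the approximating prior itself. This is the case of Stone's convergence in probability [21] and of the permissibility condition of Berger, Bernardo and Sun [2]. Druilhet and Saint Loubert Bié [8] bound such averages from below under strong inconsistency, and they note that a small average gives no guarantee uniform in the parameter. Uniform approximations of the flat prior are known in location problems [17, 18]. For a given pair of one-dimensional priors, Ley, Reinert and Swan [15] bound the distance between the posteriors using the derivative of the prior ratio. Global Fisher geometry has been used by Komaki [14] to construct shrinkage priors for prediction. To our knowledge, no earlier result identifies the best uniform approximation among all proper priors.

We solve this problem asymptotically for uniformly regular models. Our main theorem shows that the worst-case influence of a prior is governed by the Lipschitz constant, in the Fisher–Rao distance, of its log-density with respect to the base prior. The harder direction applies to arbitrary probability measures, which may be singular and may depend on the sample size. It follows that the cost of propriety is the exponential growth rate of the base measure of large balls. For a Riemannian volume this is the volume entropy, a classical invariant of geometry and dynamics [16]. The cost is already positive for the normal location-scale model with the prior $1/\sigma$, although Stone's averaged criterion has infimum zero there. We then solve the constrained problem, whose solution does not involve $\alpha$.

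Sections 2 and 3 give the framework and the definitions. The results are stated in Section 4 and discussed in Section 5. Section 6 computes the constants in examples. Section 7 contains the detailed proofs, and Section 8 concludes.

## 2. Bayesian framework and uniformly regular models

The observations $\mathbf Y=(Y_1,\dots,Y_k)$ are i.i.d. with a jointly measurable density $\ell(y|\theta)$ with respect to a $\sigma$-finite measure $\mu$. Their likelihood is $\ell_k$. The set $\Theta\subset\mathbb R^d$ is open and connected. We suppose that $\theta\mapsto\sqrt{\ell(\cdot|\theta)}$ is continuously differentiable in $L^2(\mu)$, with non-singular Fisher information $\mathcal I(\theta)$.

The metric $\mathcal I$ defines the Fisher–Rao distance $\rho$, with closed balls $B(\theta,r)$. Its volume is the Jeffreys prior $J(d\theta)=\sqrt{\det\mathcal I(\theta)}\,d\theta$. Gradients and Lipschitz constants on $\Theta$ always refer to this metric. We fix $\theta_0\in\Theta$ and write $\rho_0=\rho(\theta_0,\cdot)$.

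A model is called *uniformly regular* if it satisfies the next two assumptions. They are versions of the conditions of Ibragimov and Has'minskii [13], imposed on the whole of $\Theta$.

**Assumption 2.1.** There is $r_0>0$ and, for each $\theta$, a $C^1$ diffeomorphism $e_\theta$ from $\{z\in\mathbb R^d:|z|<r_0\}$ onto an open subset of $\Theta$, with $e_\theta(0)=\theta$, such that in the coordinate $z$:

1. the score $\dot\ell_\theta$ at $z=0$ has identity covariance;
2. the $L^2(\mu)$-derivative of $z\mapsto\sqrt{\ell(\cdot|e_\theta(z))}$ is continuous at $0$, uniformly in $\theta$;
3. $\sup_\theta\mathbb E_\theta[\,|\dot\ell_\theta|^2;\ |\dot\ell_\theta|>t\,]\to0$ as $t\to\infty$.

**Assumption 2.2.** There is $c_0>0$ such that, for all $\theta,\eta$,
$$\int\sqrt{\ell(y|\theta)\ell(y|\eta)}\,d\mu(y)\le\exp\big(-c_0\min\{\rho(\theta,\eta),\rho(\theta,\eta)^2\}\big).$$

**Proposition 2.3.** *The following models are uniformly regular.*

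1. *Minimal exponential families on their natural parameter space, assumed open, whose cumulant function $\Psi$ is self-concordant: for some $M>0$ and all $\theta,a$,*
$$|\Psi'''(\theta)[a,a,a]|\le M\,\Psi''(\theta)[a,a]^{3/2}.$$
*This includes the multivariate normal model and its linear exponential subfamilies.*
2. *Location-scale families on $\mathbb R$ whose standard density $f_0$ has $\sqrt{f_0}$ locally absolutely continuous, finite Fisher information for location and scale, and a finite absolute moment of some positive order.*

The proof is in Section 7.5.

**Standing assumptions.** Except in Proposition 6.3, the model is fixed and uniformly regular. The *base prior* is an infinite measure $\nu=e^wJ$, with $w$ uniformly continuous for $\rho$. The main case is $\nu=J$. A *proper prior* is any Borel probability measure $\pi$ on $\Theta$. The posteriors are denoted by $\nu_{\mathbf Y}$ and $\pi_{\mathbf Y}$. By Lemma 7.1, for large $k$ the base posterior is almost surely proper under every $\theta$.

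## 3. Minimax reference prior definitions

Let $D$ be the total variation distance $\mathrm{TV}(P,Q)=\sup_A|P(A)-Q(A)|$, or an $\alpha$-divergence
$$D_\alpha(P,Q)=\frac{1-\int (dP)^{1-\alpha}(dQ)^\alpha}{\alpha(1-\alpha)},\qquad\alpha\in[0,1].$$
The endpoints stand for the Kullback–Leibler divergences $\mathrm{KL}(P\|Q)$ and $\mathrm{KL}(Q\|P)$. Let $\varphi_0=0.3989\ldots$ be the standard normal density at zero.

**Definition 3.1 (Loss of objectivity).** The loss of a proper prior is
$$R_k(\pi)=\sup_{\theta\in\Theta}\mathbb E_\theta\,D(\nu_{\mathbf Y},\pi_{\mathbf Y}),$$
with the convention $D=1$ when $\pi_{\mathbf Y}$ is undefined. Its *sensitivity* is
$$S_k(\pi)=\sqrt k\,R_k(\pi)/\varphi_0\quad\text{if }D=\mathrm{TV},\qquad S_k(\pi)=\sqrt{2kR_k(\pi)}\quad\text{if }D=D_\alpha .$$

**Definition 3.2 (Minimax reference prior).** A prior $\pi^*$ in a class $\mathcal P$ of proper priors is a minimax reference prior over $\mathcal P$ if $S_k(\pi^*)$ and $\inf_{\pi\in\mathcal P}S_k(\pi)$ have the same finite limit.

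The infimum is taken before the limit. Hence $\pi^*$ competes with priors tailored to each sample size.

**Definition 3.3 (Slope and volume entropy).** The slope $\mathrm{Lip}(\pi)$ is the least $L$ such that $\pi=e^u\nu$ for some $L$-Lipschitz function $u$. It is $\infty$ if there is no such $L$. The volume entropy of $\nu$ is
$$h=\limsup_{r\to\infty}\frac1r\log\nu(B(\theta_0,r)).$$

The number $h$ does not depend on $\theta_0$, on the parametrization or on the normalization of $\nu$. It is finite by (G2) in Section 7.1. For $L>0$ and every $r$,
$$e^{-Lr}\nu(B(\theta_0,r))\le\int e^{-L\rho_0}d\nu=L\int_0^\infty e^{-Ls}\nu(B(\theta_0,s))\,ds .$$
The integral is therefore finite for $L>h$ and infinite for $L<h$. A prior of slope $L$ dominates a positive multiple of $e^{-L\rho_0}\nu$, so
$$\mathrm{Lip}(\pi)\ge h\quad\text{for every proper prior }\pi.\tag{1}$$

## 4. Proper reference priors

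### 4.1 Motivations

In Fisher coordinates, the base posterior is nearly Gaussian with standard deviation $k^{-1/2}$. Tilting it by a linear function of slope $L$ moves it by $L/\sqrt k$ standard deviations. This suggests that $S_k(\pi)$ is close to $\mathrm{Lip}(\pi)$ for a fixed smooth prior.

That argument does not control $\inf_\pi S_k(\pi)$. A competing prior may have steps, atoms or oscillations at the scale $k^{-1/2}$, where no expansion is available. Moreover, the error of the Gaussian approximation may exceed the loss to be measured. The next theorem shows that such priors gain nothing at first order.

### 4.2 Priors with a uniformly small influence

**Theorem 4.1.** *Under the standing assumptions, let $(\pi_k)$ be proper priors and let $L_k>0$ satisfy $L_k=o(\sqrt k)$.*

*(a) If $\mathrm{Lip}(\pi_k)\le L_k$, then $S_k(\pi_k)\le(1+o(1))L_k$.*

*(b) If $S_k(\pi_k)\le L_k$, then for large $k$ there are proper priors $\tilde\pi_k$ such that*
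$$\mathrm{Lip}(\tilde\pi_k)\le(1+o(1))L_k\qquad\text{and}\qquad\mathrm{TV}(\pi_k,\tilde\pi_k)\to0 .$$

*Both statements also hold along subsequences. For every fixed proper prior, $S_k(\pi)\to\mathrm{Lip}(\pi)\in[0,\infty]$.*

*Proof.* See Section 7.3. For (b), we take medians of $\log(d\pi_k/d\nu)$ on balls of radius $k^{-1/2}$. We show that over a distance $N/\sqrt k$ they vary by at most $(N+C)L_k/\sqrt k$, with $C$ independent of $N$. Letting $N$ grow slowly gives the sharp constant. ∎

### 4.3 The cost of propriety

**Theorem 4.2.** *Under the standing assumptions, $\inf_\pi S_k(\pi)\to h$, where the infimum is over all proper priors. Equivalently, for every $\alpha\in[0,1]$,*
$$\inf_\pi\sup_\theta\mathbb E_\theta\,\mathrm{TV}(\nu_{\mathbf Y},\pi_{\mathbf Y})=\frac{\varphi_0h+o(1)}{\sqrt k},\qquad
\inf_\pi\sup_\theta\mathbb E_\theta\,D_\alpha(\nu_{\mathbf Y},\pi_{\mathbf Y})=\frac{h^2+o(1)}{2k}.$$
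*If $L_k>h$ and $L_k\to h$, the priors $\pi_k\propto e^{-L_k\rho_0}\nu$ attain all these values. A minimax reference prior over all proper priors exists if and only if $e^{-h\rho_0}\nu$ has finite mass.*

*Proof.* The priors $\pi_k$ are proper, and Theorem 4.1(a) gives $\limsup S_k(\pi_k)\le h$. Conversely, suppose that some proper priors have sensitivity at most $L>0$ along a subsequence. Theorem 4.1(b) and (1) give $h\le L$. Finally, a fixed prior is minimax exactly when its slope is $h$, and such a prior exists exactly when $e^{-h\rho_0}\nu$ is finite. ∎

### 4.4 Constrained minimax reference priors

We now require the prior to keep its mass in a prescribed region. Let $\mathcal P$ be the class of proper priors satisfying $\int g\,d\pi\le c$.

**Assumption 4.3.** The Borel function $g:\Theta\to[0,\infty)$ is locally bounded and a.e. continuous. Moreover, $g\ne c$ a.e., $\nu(g<c)>0$, and $g\ge c+\delta$ outside some ball, for some $\delta>0$. The volume entropy $h_g$ of $(1+g)\nu$ is finite.

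This allows for moment constraints. It also allows the constraint $\pi(A)\ge1-c$, where $0<c<1$ and $A$ is compact with non-empty interior and negligible boundary.

**Theorem 4.4.** *Under the standing assumptions and Assumption 4.3, the infimum $L^*=\inf_{\pi\in\mathcal P}\mathrm{Lip}(\pi)$ is finite, attained and at least $h_g$, and*
$$\inf_{\pi\in\mathcal P}S_k(\pi)\to L^* .$$
*Suppose further that $L^*>h_g$. This non-criticality condition holds whenever $\int(1+g)e^{-h_g\rho_0}d\nu=\infty$. Then:*

1. *There is exactly one minimax reference prior $\pi^*=e^{u^*}\nu$ over $\mathcal P$. It is the same for total variation and for every $D_\alpha$.*
2. *Every sequence $\pi_k\in\mathcal P$ with $S_k(\pi_k)\to L^*$ converges to $\pi^*$ in total variation.*
3. *The function $u^*$ solves the eikonal equation $|\nabla u^*|=L^*$ almost everywhere, and for some constant $C$,*
$$C^{-1}e^{-L^*\rho_0}\le\frac{d\pi^*}{d\nu}\le Ce^{-L^*\rho_0}.$$

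*Proof.* The convergence statements follow from Theorem 4.1 and compactness. The form of $\pi^*$ follows by comparison with extremal Lipschitz extensions. Details are in Section 7.4. ∎

**Remark 4.5.** Suppose $d=1$, $\nu=J$ and $L^*>h_g$. If $g<c$ on an open interval and $g>c$ outside its closure, then $\pi^*$ is a Laplace distribution in the Fisher arc length.

## 5. Discussions

In uniformly regular models, Theorem 4.1 quantifies the trade-off raised in [24]. If $g$ is positive and continuous and $Jg^{1/\alpha}$ is proper, its limiting sensitivity relative to $J$ is the Lipschitz constant of $\log g$ divided by $\alpha$. No choice of $g$ or $\alpha$ brings this number below $h$. Propriety is thus free at first order exactly when the base measure of balls grows subexponentially.

In the non-criticality regime of Theorem 4.4, the constraint sets the rate $L^*$ but not the type of decay, which is always exponential in $\rho$. Priors of a related shape have been proposed on other grounds. Penalised complexity priors [20] postulate a constant rate of decay in a distance built from the Kullback–Leibler divergence. Divergence-based priors [1] multiply an improper prior by a decreasing function of a divergence. On covariance matrices, the laws $e^{-L\rho_0}J$ are the Riemannian Laplace distributions of [11]. Here the constant rate of decay is a consequence of optimality, in any dimension.

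The assumptions restrict the scope of the results. They force the Fisher metric to be complete, which excludes the Bernoulli and Poisson models. They also force the Jeffreys posterior to be proper for large $k$. The three-parameter two-piece model of Rubio and Steel [19], used as an example in [24], is therefore not covered. Finally, we give no rate for the $o(1)$ terms.

## 6. Examples

The propositions of this section are proved in Section 7.6.

**Location-scale models.** Take a family from Proposition 2.3(2), with location $m$ and scale $\sigma$. Completing a square puts the Fisher metric in the form $\tau^2(dx^2+d\sigma^2)/\sigma^2$, where $x$ is a linear function of $(m,\sigma)$. For the normal family, $\tau=\sqrt2$ and $x=m/\sqrt2$.

**Proposition 6.1.** *For $\nu=\sigma^{-\gamma}dm\,d\sigma$, we have $h=\max(2-\gamma,\gamma-1)/\tau$. The prior*
$$\pi_s\propto\Big(\frac{\sigma}{1+x^2+\sigma^2}\Big)^s\nu$$
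*is proper exactly when $s>\tau h$, and its slope is then $s/\tau$.*

The Jeffreys prior ($\gamma=2$) and the right Haar prior ($\gamma=1$) have the same entropy. For normal data, the best uniform approximation of the classical Student and chi-squared joint posterior has a total variation error equivalent to $\varphi_0/\sqrt{2k}\approx0.282/\sqrt k$. As $s\downarrow1$, the conditional law of $m$ given $\sigma$ under $\pi_s$ tends to a Cauchy distribution.

**The multivariate normal model.** For $\mathcal N_p(m,\Sigma)$, both the entropy and optimal priors can be obtained without computing $\rho$. Following Calvo and Oller [5], put
$$P=\begin{pmatrix}\Sigma+mm^\top&m\\ m^\top&1\end{pmatrix},\qquad \Delta(P)=\Big(\frac12\sum_{j=1}^{p+1}\log^2\lambda_j(P)\Big)^{1/2},$$
where the $\lambda_j(P)$ are the eigenvalues of $P$.

**Proposition 6.2.** *For the Jeffreys prior of $\mathcal N_p(m,\Sigma)$,*
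$$h^2=\frac{p(p+1)(2p+1)}{12}.$$
*For $L>h$, the prior with density proportional to $|\Sigma|^{-(p+2)/2}e^{-L\Delta(P)}$ is proper and has slope at most $L$. These priors therefore attain the values of Theorem 4.2 when $L=L_k\downarrow h$.*

**Growing dimension.** Theorem 4.2 suggests that a proper prior can have a uniformly small influence only when $h^2=o(k)$. For covariance matrices this is the exact threshold.

**Proposition 6.3.** *Consider $\mathcal N_p(0,\Sigma)$ with $p=p(k)\le k$, and let $\nu$ be its Jeffreys prior. There are proper priors $\pi_k$ whose total variation loss $R_k(\pi_k)$ tends to zero if and only if $p^3/k\to0$.*

## 7. Detailed proofs

Below, $Z,W,W'$ are independent standard Gaussian vectors in $\mathbb R^d$, with density $\varphi$. Constants $C$ may change from line to line, but depend on neither $k$ nor $\theta$. Statements uniform in $\theta$ are proved along an arbitrary sequence $(\theta_k)$.

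### 7.1 Uniform asymptotics of the base posterior

Given $\theta$ and $k$, write
$$\rho_k=\sqrt k\,\rho(\theta,\cdot),\quad \nu_k=k^{d/2}e^{-w(\theta)}\nu,\quad e_k(z)=e_\theta(z/\sqrt k),\quad \Lambda_\eta=\frac{\ell_k(\mathbf Y|\eta)}{\ell_k(\mathbf Y|\theta)}.$$
By Assumption 2.1, the Fisher matrix in the chart $e_\theta$ tends to the identity as $z\to0$, uniformly in $\theta$. A path that leaves the image of a closed coordinate ball must first reach its boundary sphere. These two facts give the following.

**(G1)** Uniformly in $\theta$ and for $z,z'$ in bounded sets, $\sqrt k\,\rho(e_k(z),e_k(z'))=(1+o(1))|z-z'|$, and the density of $\nu_k$ in the coordinate $z$ tends to $1$. For fixed $n$ and large $k$, $\{\rho_k\le n\}\subset e_k(\{|z|\le n+1\})$.

In particular, all balls of some fixed radius are compact, so $\Theta$ is complete. By the Hopf–Rinow theorem for length spaces, all closed balls are compact and minimizing paths exist.

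For large $k$, each ball of radius $2/\sqrt k$ is covered by $C$ balls of radius $1/\sqrt k$. By induction along minimizing paths, $C^n$ such balls cover $\{\rho_k\le n\}$. Uniform continuity gives $|w(\eta)-w(\theta)|\le C(1+\rho(\theta,\eta))$. Hence:

**(G2)** For large $k$, all $n\ge1$ and all $\delta\in(0,1]$, the set $\{\rho_k\le n\}$ has $\nu_k$-mass at most $e^{Cn}$. It is covered by at most $e^{Cn}\delta^{-d}$ sets of diameter at most $\delta/\sqrt k$. Also, $\nu_k(\rho_k\le\delta)\ge\delta^d/C$.

The next two lemmas are uniform versions of classical results, and their proofs follow [13] and [23].

**Lemma 7.1.** *There are $b,C,k_0>0$ such that, for $k\ge k_0$ and all $\theta$, the posterior $\nu_{\mathbf Y}$ is $\mathbb P_\theta$-a.s. well defined and $\mathbb E_\theta\int e^{b\rho_k}d\nu_{\mathbf Y}\le C$.*

*Proof.* We have $\|\sqrt{\ell(\cdot|\eta)}-\sqrt{\ell(\cdot|\eta')}\|_2\le\rho(\eta,\eta')/2$, and the squared Hellinger distance is subadditive over products. Therefore
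$$\mathbb E_\theta|\Lambda_\eta-\Lambda_{\eta'}|\le\sqrt k\,\rho(\eta,\eta').\tag{2}$$
Let $X_n$ be the integral of $\Lambda$ against $\nu_k$ over the shell $\{n\le\rho_k<n+1\}$. On this shell, Assumption 2.2 gives
$$\mathbb E_\theta\sqrt{\Lambda_\eta}\le A_n:=\exp(-c_0n\min(n,\sqrt k)).$$
For $n\ge1$, partition the shell using (G2), and on each cell replace $\Lambda$ by its value at one point. By (2) and the inequality $\min(1,x+y)\le\sqrt x+y$,
$$\mathbb E_\theta\min(1,X_n)\le e^{Cn}(\delta^{-d}A_n+\delta).$$
Take $\delta=A_n^{1/(d+1)}$. The right side is at most $e^{-n}$ once $n$ and $k$ exceed fixed constants. Summing gives
$$\mathbb E_\theta\min\Big(1,\sum_{j\ge n}X_j\Big)\le Ce^{-n}.\tag{3}$$
Each $X_n$ has finite mean, so $X=\int\Lambda\,d\nu_k$ is a.s. finite.

By (2) and Markov's inequality, $X\ge\frac12\nu_k(\rho_k\le\delta)$ with probability at least $1-2\delta$. Thus $X>0$ a.s., and
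$$\mathbb E_\theta\,\nu_{\mathbf Y}(\rho_k\ge n)\le2\delta+C\delta^{-d}e^{-n}.$$
The choice $\delta=e^{-n/(d+1)}$ proves the lemma with $b=1/(2d+2)$. ∎

Now let $\theta=\theta_k$ and $Z_k=k^{-1/2}\sum_i\dot\ell_{\theta_k}(Y_i)$. Let $\varphi_k$ be the density of $\nu_{\mathbf Y}$ in the coordinate $z$ of $e_k$, extended by zero outside the chart.

**Lemma 7.2.** *Under $\theta_k$, the variable $X$ is bounded in probability and, for every bounded sequence $(z_k)$,*
$$\log\Lambda_{e_k(z_k)}=z_k^\top Z_k-|z_k|^2/2+o_P(1).\tag{4}$$
*For each $a\in\mathbb R^d$, under $e_k(a)$, the vector $Z_k$ converges in law to $a+Z$, and $\int|\varphi_k(z)-\varphi(z-Z_k)|\,dz\to0$ in probability.*

*Proof.* Under $\theta_k$, Lindeberg's theorem shows that $Z_k$ converges in law to $Z$. Let
$$\xi_i=\sqrt{\ell(Y_i|e_k(z_k))/\ell(Y_i|\theta_k)}-1.$$
By Assumption 2.1, $\xi_i=z_k^\top\dot\ell_{\theta_k}(Y_i)/(2\sqrt k)$ up to $o(k^{-1/2})$ in $L^2$. Its mean is minus half the squared $L^2$ distance between the root densities, namely $-|z_k|^2/(8k)+o(1/k)$. With uniform integrability, we obtain
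$$2\sum_i\xi_i=z_k^\top Z_k-\frac{|z_k|^2}4+o_P(1),\quad\sum_i\xi_i^2=\frac{|z_k|^2}4+o_P(1),\quad\max_i|\xi_i|=o_P(1).$$
Expanding $2\sum_i\log(1+\xi_i)$ gives (4).

For fixed $z$, the variables $\Lambda_{e_k(z)}$ have mean at most one and converge in law to a variable of mean one. They are therefore uniformly integrable. Hence, on $\{|Z_k|\le t\}$,
$$\Lambda_{e_k(z)}-e^{z^\top Z_k-|z|^2/2}\to0\quad\text{in }L^1(\mathbb P_{\theta_k}).$$
By dominated convergence, the integral of the absolute difference over any bounded set of $z$ tends to zero in probability. With (G1) and (3), this gives $X=1/\varphi(Z_k)+o_P(1)$ and the convergence of $\varphi_k$ under $\theta_k$. By (4), the laws under $e_k(a)$ are contiguous to those under $\theta_k$. Le Cam's third lemma [23, Chapter 6] completes the proof. ∎

### 7.2 Two Gaussian lemmas

Let $q\in\{1,2\}$ and $m_q=\mathbb E|W_1|^q$. The first lemma is a known consequence of Gaussian isoperimetry.

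**Lemma 7.3.** *If $v:\mathbb R^d\to\mathbb R$ is $1$-Lipschitz, then $\mathbb E|v(W)-\mathbb Ev(W)|^q\le m_q$.*

*Proof.* By the Gaussian isoperimetric inequality [4, 22], $v(W)-\mathbb Ev(W)$ has the law of $\chi(W_1)$ for some non-decreasing $1$-Lipschitz function $\chi$. Let $s(x)=\mathrm{sign}(x)|x|^{q-1}$. Convexity gives
$$|W_1|^q\ge|\chi(W_1)|^q+q\,s(\chi(W_1))\,(W_1-\chi(W_1)).$$
The last two factors are non-decreasing in $W_1$, and the second is centered. Their product thus has a non-negative mean. ∎

The second lemma is a converse at large distances. For a bounded measurable $V:\mathbb R^d\to\mathbb R$, put
$$\omega(x)=m_q^{-1/q}\inf_{t\in\mathbb R}\big(\mathbb E|V(x+W)-t|^q\big)^{1/q},\qquad\bar\omega(x)=\mathbb E\,\omega(x+Z).$$
A *local median of $V$ at $x$* is a median of $V$ under a probability measure supported in $\{|z-x|\le2\}$, with density at most $2/\mathrm{vol}\{|z|\le1\}$.

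**Lemma 7.4.** *There is $C_1=C_1(d)$ with the following property. If $\bar\omega\le\Omega$ on the segment $[0,a]$, then local medians of $V$ at $0$ and at $a$ differ by at most $(|a|+C_1)\Omega$.*

*Proof.* After a rotation, $a$ lies on the first axis. Let $\phi$ be the one-dimensional standard normal density, keep $s$ as above, and define
$$K(z)=\frac1{m_q}\Big(\int_{z_1}^\infty s(t)\phi(t)\,dt\Big)\prod_{j\ge2}\phi(z_j).$$
The inner integral is $\mathbb P(W_1>|z_1|)$ for $q=1$ and $\phi(z_1)$ for $q=2$. In both cases $K$ is a probability density with $K\le C\varphi$.

Set $\tilde V(x)=\int V(x+z)K(z)\,dz$. For every $t$,
$$\partial_1\tilde V(x)=m_q^{-1}\,\mathbb E[s(W_1)(V(x+W)-t)].$$
Hölder's inequality gives $|\partial_1\tilde V|\le\omega$. Hence $\hat V(x)=\mathbb E\tilde V(x+Z)$ satisfies
$$|\hat V(a)-\hat V(0)|\le|a|\,\Omega.\tag{5}$$

Fix $x\in\{0,a\}$. Let $T=x+Z+W$ and $T'=x+Z+W'$, and let $T''$ be an independent copy of $T$. Conditioning on $Z$ gives $\mathbb E|V(T)-V(T')|\le2\Omega$. The Gaussian pair $(T,T')$ has maximal correlation $1/2$ [10]. So, for every Borel set $A$,
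$$\mathbb E|1_A(T)-1_A(T')|\ge\operatorname{Var}1_A(T)=\tfrac12\,\mathbb E|1_A(T)-1_A(T'')|.$$
Integrating over the level sets of $V$ yields
$$\mathbb E|V(T)-\mathbb EV(T)|\le\mathbb E|V(T)-V(T'')|\le4\Omega .$$
The measure defining $\hat V(x)$ and the measure defining the local median are both bounded by $C(d)$ times the law of $T$. Both numbers are therefore within $C(d)\Omega$ of $\mathbb EV(T)$, using Markov's inequality for the median. Combine this with (5). ∎

### 7.3 Proof of Theorem 4.1

For total variation, let $q=1$ and $\Phi(x)=|x-1|/2$. For $D_\alpha$, let $q=2$ and
$$\Phi(x)=\frac{\alpha x+1-\alpha-x^\alpha}{\alpha(1-\alpha)},$$
extended by continuity to $\alpha\in\{0,1\}$. If $r$ is the density of the absolutely continuous part of $Q$ with respect to $P$, then $D(P,Q)\ge\int\Phi(r)\,dP$, with equality when $Q\ll P$. The function $\Phi$ decreases on $[0,1]$ and increases afterwards, and
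$$\Phi(e^x)\sim\tfrac12|x|^q\quad(x\to0),\qquad\Phi(e^x)\le C|x|^qe^{|x|}.\tag{6}$$
We also use the standard inequality $\mathrm{TV}^2\le D_\alpha$.

Put $\varepsilon_k=L_k/\sqrt k$, which tends to zero. In all cases, $S_k\le L_k$ is equivalent to $R_k\le\frac12m_q\varepsilon_k^q$.

**Proof of (a).** Write $\pi_k=e^{u_k}\nu$, choose any sequence $(\theta_k)$, and set
$$v_k=\frac{u_k-u_k(\theta_k)}{\varepsilon_k},\qquad t_k=\frac1{\varepsilon_k}\log\int e^{\varepsilon_kv_k}d\nu_{\mathbf Y}.$$
The density of the posterior of $\pi_k$ with respect to $\nu_{\mathbf Y}$ is $e^{\varepsilon_k(v_k-t_k)}$. We have $|v_k|\le\rho_k$. Once $\varepsilon_k\le b$, Jensen's inequality gives $|t_k|\le b^{-1}\log\int e^{b\rho_k}d\nu_{\mathbf Y}$.

Draw $\mathbf Y$ under $\theta_k$, then draw $\eta$ from $\nu_{\mathbf Y}$. By Lemma 7.1, the variable $H_k=v_k(\eta)-t_k$ satisfies $\mathbb Ee^{b|H_k|/2}\le C$. So, by (6), the expected divergence under $\theta_k$ is
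$$\tfrac12\varepsilon_k^q\big(\mathbb E|H_k|^q+o(1)\big).$$

By (G1) and the Arzelà–Ascoli theorem, every subsequence has a further subsequence along which $v_k\circ e_k$ converges locally uniformly to a $1$-Lipschitz function $v$. Lemmas 7.1 and 7.2 give
$$t_k=\int v_k\,d\nu_{\mathbf Y}+o_P(1)=\int v(z)\varphi(z-Z_k)\,dz+o_P(1).$$
Thus $H_k$ converges in law to $v(Z+W)-\mathbb E[v(Z+W)\mid Z]$, and its moments converge. Lemma 7.3, applied given $Z$, yields $\limsup\mathbb E|H_k|^q\le m_q$. This proves (a).

**Proof of (b).** Let $f_k$ be the density with respect to $\nu$ of the absolutely continuous part of $\pi_k$. Write $B_\theta=B(\theta,k^{-1/2})$.

*Step 1: on small balls, $\pi_k$ is nearly proportional to $\nu$.* We claim that
$$\sup_\theta\mathrm{TV}\big(\pi_k(\cdot|B_\theta),\nu(\cdot|B_\theta)\big)\to0.\tag{7}$$
Take any $(\theta_k)$ and let $B=B_{\theta_k}$. The total variation distance between the two posteriors tends to zero in probability, whereas $\nu_{\mathbf Y}(B)$ is bounded away from zero in probability by Lemma 7.2. So $\pi_k(B)>0$ for large $k$.

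Let $\hat\pi$ and $\hat\nu$ be the two conditional priors. Outside an event of vanishing probability, both posteriors exist. Their restrictions to $B$ are then
$$\frac{\nu_k(B)}X\,\zeta\Lambda\hat\pi\qquad\text{and}\qquad\frac{\nu_k(B)}X\,\Lambda\hat\nu,$$
for a random number $\zeta\ge0$. Since $X/\nu_k(B)$ is bounded in probability, $\int\Lambda\,d|\zeta\hat\pi-\hat\nu|=o_P(1)$. Hence, for $\delta>0$,
$$\frac{|\zeta\hat\pi-\hat\nu|(B)}{1+\zeta}\le\frac{o_P(1)}\delta+(\hat\pi+\hat\nu)\{\eta:\Lambda_\eta<\delta\}.$$
The last term has mean at most $2\sup_{\eta\in B}\mathbb P_{\theta_k}(\Lambda_\eta<\delta)$. By (4), the upper limit of this bound tends to zero with $\delta$. The left side therefore tends to zero in probability. Comparing total masses gives $\zeta\to1$ in probability, and (7) follows.

Let $U_k(\theta)$ be a median of $\log f_k$ under $\nu(\cdot|B_\theta)$. By (7), it is finite for large $k$ and, uniformly in $\theta$,
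$$U_k(\theta)=\log\frac{\pi_k(B_\theta)}{\nu(B_\theta)}+o(1).\tag{8}$$

*Step 2: increments of the medians.* Let $C_2=C_1+1$. We claim that, for each fixed $N\ge1$ and all large $k$,
$$|U_k(\theta)-U_k(\eta)|\le(N+C_2)\,\varepsilon_k\quad\text{whenever }\rho(\theta,\eta)\le N/\sqrt k.\tag{9}$$
Suppose that this fails at $(\theta_k,\eta_k)$ along a subsequence. By (G1), $\eta_k=e_k(a_k)$ with $|a_k|\le N+o(1)$.

Put $M=N+C_2$, and let $[x]$ denote $x$ truncated to $[-M,M]$. With $F_k=\int\ell_k\,d\pi_k\big/\int\ell_k\,d\nu$, define
$$V_k(z)=\Big[\frac{\log f_k(e_k(z))-U_k(\theta_k)}{\varepsilon_k}\Big],\qquad t_k=\Big[\frac{\log F_k-U_k(\theta_k)}{\varepsilon_k}\Big].$$
Set $V_k=0$ outside the chart. The function $V_k$ is deterministic. By (G1), it has $0$ as a local median at $0$, and $M$ or $-M$ as a local median at $a_k$.

The absolutely continuous part of the posterior of $\pi_k$ has density $f_k/F_k$ with respect to $\nu_{\mathbf Y}$. At the point $e_k(z)$,
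$$\varepsilon_k|V_k(z)-t_k|\le\min\{|\log(f_k/F_k)|,\ 2M\varepsilon_k\}.$$
By (6) and the monotonicity properties of $\Phi$, the divergence between the posteriors is at least
$$(1-o(1))\,\tfrac12\varepsilon_k^q\int|V_k-t_k|^q\varphi_k,$$
with a deterministic $o(1)$. For large $k$, this bound also holds under the convention $D=1$.

Fix $a\in\mathbb R^d$ and take expectations under $e_k(a)$. The hypothesis on $R_k$ gives
$$\limsup_k\ \mathbb E\int|V_k-t_k|^q\varphi_k\le m_q .$$
The factor $|V_k-t_k|^q$ is bounded by $(2M)^q$. Lemma 7.2 therefore allows us to replace $\varphi_k$ by $\varphi(\cdot-Z_k)$, and no rate of convergence is needed. If $\omega_k$ is associated with $V_k$ as in Section 7.2, we get $\limsup\mathbb E\,\omega_k(Z_k)^q\le1$.

Each $\omega_k^q$ is an infimum, over $|t|\le M$, of Gaussian convolutions of uniformly bounded functions. These functions are thus uniformly bounded and uniformly Lipschitz, so we may replace $Z_k$ by $a+Z$. Jensen's inequality gives $\limsup\bar\omega_k(a)\le1$. The $\bar\omega_k$ are also uniformly Lipschitz, so this bound is uniform for $a$ in bounded sets.

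Lemma 7.4 now gives $M\le(N+C_1)(1+o(1))$. This contradiction proves (9).

*Step 3: globalization.* Choose $N_k\to\infty$ so slowly that (9) holds with $N=N_k$ and $N_k\varepsilon_k\to0$. Put $L_k'=(1+C_2/N_k)L_k$. Cutting a minimizing path into pieces of length at most $N_k/\sqrt k$ gives, for all $\theta,\eta$,
$$|U_k(\theta)-U_k(\eta)|\le L_k'\,\rho(\theta,\eta)+(N_k+C_2)\varepsilon_k .$$
The function
$$u_k(\theta)=\sup_\eta\{U_k(\eta)-L_k'\,\rho(\theta,\eta)\}$$
is therefore $L_k'$-Lipschitz, and $u_k-U_k\to0$ uniformly. Its oscillation on each $B_\theta$ is $O(\varepsilon_k)$. By (7) and (8), uniformly in $\theta$,
$$|\pi_k-e^{u_k}\nu|(B_\theta)\le o(1)\,\pi_k(B_\theta).$$
Sum this over a maximal $k^{-1/2}$-separated set of centers. The balls cover $\Theta$, and by (G1) their overlap is bounded. We obtain $|\pi_k-e^{u_k}\nu|(\Theta)\to0$. Normalizing $e^{u_k}\nu$ gives $\tilde\pi_k$.

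**Fixed priors.** Part (a) gives $\limsup S_k(\pi)\le\mathrm{Lip}(\pi)$. Suppose $\liminf S_k(\pi)<L<\infty$. By (b), $\pi$ is a total variation limit of probabilities $e^{u_k}\nu$ with $L$-Lipschitz $u_k$. Some ball has positive $\pi$-mass, so $u_k(\theta_0)$ is bounded. The Arzelà–Ascoli theorem gives $\mathrm{Lip}(\pi)\le L$. ∎

### 7.4 Proof of Theorem 4.4

Let $A$ be a closed ball outside which $g\ge c+\delta$. For continuous $u$, define
$$G(u)=\int(g-c)e^u\,d\nu\in(-\infty,\infty].$$
If $G(u)\le0$, then $e^u\nu$ is finite and its normalization belongs to $\mathcal P$.

Let $\theta_1$ be a continuity point of $g$ with $g(\theta_1)<c$. Since $h_g<\infty$, we have $G(-L\rho(\theta_1,\cdot))<0$ for large $L$. Thus $L^*<\infty$.

**Compactness.** Let $\pi_k\in\mathcal P$ be within $o(1)$, in total variation, of probabilities $e^{u_k}\nu$ of slope at most $L+o(1)$. Markov's inequality gives $\pi_k(A)\ge\delta/(c+\delta)$, so $u_k(\theta_0)$ is bounded. Along a subsequence, $u_k$ converges locally uniformly to an $L$-Lipschitz function $u$. For every ball $A'\supset A$,
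$$\int_{A'}(g-c)\,d\pi_k+\delta\,(1-\pi_k(A'))\le0 .$$
Let $k\to\infty$ and then $A'\uparrow\Theta$. We obtain
$$\int e^ud\nu\le1,\qquad G(u)+\delta\Big(1-\int e^ud\nu\Big)\le0.\tag{10}$$
In particular $G(u)\le0$, so $L\ge L^*$.

Applied to a minimizing sequence for the slope, this shows that $L^*$ is attained. Combined with Theorem 4.1(b), it gives $\liminf_k\inf_{\mathcal P}S_k\ge L^*$. The matching upper bound is Theorem 4.1(a). Attainment also implies $\int(1+g)e^{-L^*\rho_0}d\nu<\infty$. This proves $L^*\ge h_g$ and the stated sufficient condition for strict inequality.

By Theorem 4.1, the minimax reference priors are exactly the members of $\mathcal P$ of slope $L^*$, whatever $D$ is. From now on, assume $L^*>h_g$.

**Tails.** For an $L^*$-Lipschitz function $u$, put
$$\underline u=\max_{a\in A}\{u(a)-L^*\rho(a,\cdot)\}.$$
Then $\underline u\le u$, with equality on $A$, and $\underline u+L^*\rho_0$ is bounded. Thus $G(\underline u)\le G(u)$.

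If $G(u)<0$, then dominated convergence and $L^*>h_g$ give $G(t\underline u)<0$ for some $t\in(0,1)$. This contradicts the definition of $L^*$. Therefore
$$G(u)\ge0\quad\text{for every }L^*\text{-Lipschitz }u.\tag{11}$$
Call an $L^*$-Lipschitz function $u$ *optimal* if $G(u)=0$. Since $g>c$ outside $A$, (11) forces an optimal $u$ to equal $\underline u$. This proves the two-sided bound.

**Eikonal equation.** Let $u$ be optimal. By Rademacher's theorem and Assumption 4.3, at almost every $\theta$ the function $u$ is differentiable, $g$ is continuous and $g(\theta)\ne c$.

Suppose $g(\theta)>c$, and take $r$ so small that $g>c$ on $B(\theta,r)$. The function
$$\sup_{a:\,\rho(a,\theta)\ge r}\{u(a)-L^*\rho(a,\cdot)\}$$
is $L^*$-Lipschitz, is at most $u$, and equals $u$ outside $B(\theta,r)$. By (11), it equals $u$ everywhere. Evaluate it at $\theta$, and move each $a$ along a minimizing path to the sphere of radius $r$. This gives
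$$\max_{\rho(a,\theta)=r}u(a)=u(\theta)+L^*r .$$
Letting $r\to0$ yields $|\nabla u(\theta)|=L^*$. If $g(\theta)<c$, argue in the same way with $\inf_a\{u(a)+L^*\rho(a,\cdot)\}$.

**Uniqueness and convergence.** If $u_1$ and $u_2$ are optimal, so is $\log(e^{u_1}+e^{u_2})$. Its gradient is a strict convex combination of $\nabla u_1$ and $\nabla u_2$, and all three gradients have norm $L^*$ almost everywhere. Hence $\nabla u_1=\nabla u_2$ a.e., so $u_1-u_2$ is constant. This proves uniqueness.

Now let $\pi_k\in\mathcal P$ satisfy $S_k(\pi_k)\to L^*$. By Theorem 4.1(b), the compactness argument applies to every subsequence with $L=L^*$. Relations (10) and (11) give $G(u)=0$ and $\int e^ud\nu=1$. So $e^u\nu=\pi^*$, and Scheffé's lemma gives convergence in total variation. ∎

For Remark 4.5, let $s$ be the arc length and $(s_1,s_2)$ the interval. The tent function
$$\min\{u^*(s_1)+L^*(s-s_1),\ u^*(s_2)+L^*(s_2-s)\}$$
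is at least $u^*$ on the interval and at most $u^*$ outside it. By (11), it equals $u^*$.

### 7.5 Proof of Proposition 2.3

**Exponential families.** Along a line $\theta+ta$, let $n(t)=\Psi''(\theta+ta)[a,a]^{1/2}$ be the Fisher speed. Self-concordance gives $|(1/n)'|\le M/2$. If $n(0)=1$, then $n\le2$ for $|t|\le1/M$. The line cannot leave $\Theta$ in this range, because $\Psi$ tends to infinity at the boundary of an open natural parameter space.

The standardized sufficient statistic therefore has a cumulant function bounded by $2|z|^2$ for $|z|\le1/M$, uniformly in $\theta$. Take $e_\theta(z)=\theta+\mathcal I(\theta)^{-1/2}z$ and $r_0=1/(2M)$. The scores then have bounded exponential moments, and the second derivatives of the root densities are bounded in $L^2$. This gives Assumption 2.1.

For $a=\eta-\theta$, minus the logarithm of the Hellinger affinity is
$$\frac{\Psi(\theta)+\Psi(\eta)}2-\Psi\Big(\frac{\theta+\eta}2\Big)=\frac12\int_0^1\min(t,1-t)\,n(t)^2dt .$$
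Let $s\in[0,l]$ be the Fisher arc length along the segment, so that $l\ge\rho(\theta,\eta)$. Since $|d\log n/ds|\le M/2$ and $dt=ds/n$,
$$\min(t,1-t)\,n(t)\ge e^{-M/2}\min(s,l-s,1).$$
The previous display is thus at least $e^{-M/2}\min(l,l^2)/8$, which is Assumption 2.2.

In normal families, linear combinations of the sufficient statistics are quadratic polynomials in a Gaussian vector. Their centered $L^3$ and $L^2$ norms are comparable, which gives self-concordance.

**Location-scale families.** The affine group acts transitively on the model, so translates of one chart satisfy Assumption 2.1. Assumption 2.2 follows from Assumption 2.1 for small $\rho$. For $\rho$ in a compact subset of $(0,\infty)$, it follows from invariance, identifiability and compactness.

For large $\rho$, invariance and symmetry reduce the problem to the pair $(0,1)$, $(m,\sigma)$ with $\sigma\ge1$. Let $R=\max(\sigma,|m|)$, so that $\rho\le C\log R$, and let $E=[-R^{1/4},R^{1/4}]$. The affinity is at most
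$$\mathbb P_{0,1}(E^c)^{1/2}+\mathbb P_{m,\sigma}(E)^{1/2}.$$
The moment condition bounds the first term by a constant times a negative power of $R$. The same holds for the second term. If $\sigma\ge R^{1/2}$, use that $f_0$ is bounded, as its Fisher information is finite. Otherwise $|m|=R$, and the moment condition applies again. ∎

### 7.6 Proofs for the examples

**Proof of Proposition 6.1.** The function $\log(d\nu/dJ)$ is $(2-\gamma)\log\sigma$ up to a constant, and is Lipschitz. With $\theta_0$ at $(x,\sigma)=(0,1)$, the hyperbolic distance formula reads
$$\cosh(\rho_0/\tau)=\frac{1+x^2+\sigma^2}{2\sigma}.$$
So $\pi_s$ has slope $|s|/\tau$ and is comparable to $e^{-s\rho_0/\tau}\nu$. Integration in $x$ requires $s>1/2$ and leaves $\int_0^\infty\sigma^{s-\gamma}(1+\sigma^2)^{1/2-s}d\sigma$. This is finite exactly when $s>\max(\gamma-1,2-\gamma)$, a number that is at least $1/2$. ∎

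The last two proofs use standard facts about positive definite $n\times n$ matrices $Q$ with the metric $\frac12\operatorname{tr}[(Q^{-1}dQ)^2]$. If the eigenvalues are $e^{2b_1}\ge\dots\ge e^{2b_n}$, the distance from $Q$ to the identity is $\sqrt2|b|$. In polar coordinates, with $O$ the orthogonal matrix of eigenvectors,
$$|Q|^{-(n+1)/2}dQ\ \propto\ \prod_{i<j}\sinh(b_i-b_j)\,db\,dO.\tag{12}$$
The product is at most $\exp\sum_j(n+1-2j)b_j$, and is comparable to this bound when all gaps $b_i-b_{i+1}$ exceed one.

**Proof of Proposition 6.2.** Put $\Gamma=(1^2+\dots+p^2)^{1/2}$. We must show that $h=\Gamma/\sqrt2$.

*Upper bound.* The map $(m,\Sigma)\mapsto P$ pulls the above metric, with $n=p+1$, back to the Fisher metric [5]. Hence $\Delta$ is $1$-Lipschitz. Under $Q=tP$, where $t=Q_{nn}$, the measure (12) becomes a multiple of
$$\frac{dt}t\,|\Sigma|^{-(p+2)/2}dm\,d\Sigma\ \propto\ \frac{dt}t\,dJ .$$
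Restricting to $t\in[1/2,1]$ gives
$$\int e^{-L\Delta}dJ\le C\int e^{-\sqrt2L|b|+\sum_j(p+2-2j)b_j}\ \mathbb P\Big(\sum_je^{2b_j}\xi_j^2\le1\Big)\,db,$$
where $\xi$ is uniform on the unit sphere of $\mathbb R^{p+1}$.

Let $r=\lceil p/2\rceil$. The event implies $|\xi_j|\le e^{-b_j}$ for $j\le r$, so its probability is at most $Ce^{-b_1-\dots-b_r}$. Indeed, $(\xi_1,\dots,\xi_r)$ has a bounded density when $p\ge2$, and $\mathbb P(|\xi_1|\le t)\le t$ when $p=1$. The resulting coefficients $p+2-2j-1_{\{j\le r\}}$ have absolute values $0,1,\dots,p$ in some order. The integral therefore converges when $\sqrt2L>\Gamma$, and (1) gives $h\le\Gamma/\sqrt2$.

*Lower bound.* Let $\Sigma$ have eigenvalues $e^{2b_1}\ge\dots\ge e^{2b_p}$. In its eigenbasis, require $|m_j|\le e^{b_j}$ for $j\le p/2$ and $|m_j|\le1$ for $j>p/2$. Such a point is within distance $\sqrt2|b|+2\sqrt p$ of $(0,I)$. To see this, move the second group of mean coordinates, then the covariance, then the first group.

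This box of means has $|\Sigma|^{-1/2}dm$-measure $2^p\exp(-\sum_{j>p/2}b_j)$. By (12), when the gaps exceed one, these points carry a Jeffreys mass of at least $C^{-1}e^{\beta^\top b}db$, where
$$\beta_j=p+1-2j-1_{\{j>p/2\}}.$$
The $\beta_j$ are strictly decreasing, with absolute values $1,\dots,p$ in some order. Let $b$ range over the unit ball centered at $t\beta/\Gamma$. For large $t$, the ball of radius $\sqrt2t+C$ has Jeffreys mass at least $C^{-1}e^{\Gamma t}$. Hence $h\ge\Gamma/\sqrt2$. ∎

**Proof of Proposition 6.3.** Let $A=\sum_iY_iY_i^\top$. Under $\nu_{\mathbf Y}$, the matrix $\Sigma^{-1}$ is Wishart with $k$ degrees of freedom and scale $A^{-1}$.

*Necessity.* We use the classical averaging argument behind the incoherence of this posterior; see [9] and [8]. Let $T_j$ be the squared ratio of the $j$-th diagonal entries of the lower Cholesky factors of $A$ and $\Sigma$. By Bartlett's decomposition, the $T_j$ are independent $\chi^2_{k+1-j}$ variables under every $\Sigma$. Under every $\nu_{\mathbf Y}$, they are independent $\chi^2_{k-p+j}$ variables.

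Averaging over any proper prior $\pi$ shows that $R_k(\pi)$ is at least the total variation distance between these two product laws. The trigamma function is at least $1/x$ at $x$, so the affinity of $\chi^2_a$ and $\chi^2_{a'}$ is at most $e^{-(a-a')^2/(16k)}$ for $a,a'\le k$. Hence
$$R_k(\pi)\ge1-\exp\Big(-\frac{p(p^2-1)}{48k}\Big).$$

*Sufficiency.* Suppose $p^3/k\to0$. Take $L=p^{3/2}$ and $\pi_k\propto e^{-L\rho(I,\cdot)}\nu$, which is proper by (12). Congruences and inversion are isometries. So, for any data with $A$ invertible, the base posterior can be represented by a standard Gaussian $k\times p$ matrix $G$, with posterior density ratio proportional to $\psi^2$, where
$$\psi=\exp\big(u(G^\top G/k)/2\big),\qquad u\text{ is }L\text{-Lipschitz},\qquad u(I)=0.$$

Let $s_{\max}$ and $s_{\min}$ be the extreme singular values of $G$. Put $\kappa=\max(s_{\max}/\sqrt k,\sqrt k/s_{\min})$ and $n=L\sqrt{2p}=o(k)$. The differential of $G\mapsto G^\top G/k$ has norm at most $\sqrt2/s_{\min}$ from the Frobenius norm to the Fisher metric. Therefore
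$$\kappa^{-n}\le\psi^2\le\kappa^n,\qquad|\nabla_G\psi|^2\le\frac{L^2}{2k}\,\kappa^2\psi^2 .$$

We use two known tail bounds. The first is $\mathbb P(s_{\max}>2\sqrt k+t)\le e^{-t^2/2}$ [7]. The second, valid for $t\ge1$ and $k-p\ge4$, is [12, Proposition 10.4]:
$$\mathbb P\Big(\frac1{s_{\min}}\ge\frac{e\sqrt k\,t}{k-p+1}\Big)\le t^{-(k-p+1)}.$$
For large $k$, they give $\mathbb P(\kappa>t)\le(t_0/t)^{k/2}$ with an absolute constant $t_0\ge1$. It follows that
$$\mathbb E\psi^2\ge\tfrac12(2t_0)^{-n},\qquad\mathbb E[\kappa^{n+2};\ \kappa>2t_0]\le2(2t_0)^{n+2}\,2^{-k/2}.$$
Since $n=o(k)$, we get $\mathbb E[\kappa^2\psi^2]\le C\,\mathbb E\psi^2$ with an absolute constant $C$.

The function $\psi$ is locally Lipschitz off the rank-deficient matrices, which have codimension at least two. The Gaussian Poincaré inequality thus applies and gives
$$\mathrm{TV}\big(\nu_{\mathbf Y},(\pi_k)_{\mathbf Y}\big)^2\le1-\frac{(\mathbb E\psi)^2}{\mathbb E\psi^2}\le\frac{\mathbb E|\nabla_G\psi|^2}{\mathbb E\psi^2}\le\frac{Cp^3}k .$$
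This bound does not depend on the data. ∎

## 8. Conclusion

In uniformly regular models, the trade-off between propriety and objectivity has a sharp asymptotic solution. The worst-case influence of a proper prior is measured by its slope in the Fisher–Rao distance, and the infimum of the possible slopes is the volume entropy. A confining, non-critical moment constraint selects a single prior, whose ratio to the base prior decays at a constant rate and does not depend on the divergence.

Two extensions remain open. The first concerns models with non-regular boundaries, where the local experiments are no longer Gaussian. The second concerns the marginal posterior of a parameter of interest, for which the cost of propriety may be smaller.
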